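\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\Lip}{Lip}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{CondRy}{Condition (R$_y$)}
\newtheorem*{CondR}{Condition (R)}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the non-occurrence of gap for scalar autonomous functionals with one end point condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Given a Borel Lagrangian $L:\R\times\R\to[0,+\infty]$, we study the problem
\[
\min F(y)=\int_0^1L(y(t),y'(t))\,dt:\quad y(0)=0,\quad y\in W^{1,1}([0,1]).
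\]
Cerf and Mariconda proved that it has no Lavrentiev gap if $L$ is locally bounded along the graphs of two locally Lipschitz functions, one positive and one negative. We prove their theorem, with convergence both in energy and in $W^{1,p}$, by one explicit change of time and dominated convergence. The Lipschitz continuity of the two functions turns out to be unnecessary.
\end{abstract}

\section{Introduction}
Consider an integral functional
\[F(y)=\int_0^1L(t,y(t),y'(t))\,dt,\]
where $L:[0,1]\times\R^n\times\R^n\to[0,+\infty]$ is Borel, to be minimized under given end-point conditions. Although Lipschitz functions are dense in $W^{1,1}$, the infimum of $F$ may increase when one passes from absolutely continuous competitors to Lipschitz ones. This is the Lavrentiev phenomenon.

In the classical examples, due to Mani\`a \cite{Mania} and to Ball and Mizel \cite{BM}, the Lagrangian depends on $t$. For an autonomous Lagrangian $L=L(y,v)$, Alberti and Serra Cassano \cite[Theorem 2.4]{ASC} excluded the phenomenon under the assumption
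\begin{equation}\tag{B}
\forall K>0\quad\exists r>0\qquad \sup\{L(y,v):\,|y|\le K,\ |v|\le r\}<+\infty.
\end{equation}
The number of prescribed end points matters here: (B) suffices for one, while an example of Alberti reported in \cite{M1} shows that it does not suffice for two.

For $n=1$ and one prescribed end point, Cerf and Mariconda \cite{CM} found a real valued autonomous Lagrangian exhibiting the phenomenon. They also showed that the rectangles in (B) can be replaced by two curves.
\begin{CondR}
There are locally Lipschitz functions $\rho^-<0<\rho^+$ on $\R$ such that both maps $z\mapsto L(z,\rho^\pm(z))$ are bounded on bounded intervals.
\end{CondR}
\noindent
Their main theorem states that a trajectory $y\in W^{1,p}$ of finite energy is a limit of Lipschitz trajectories, in norm and in energy, as soon as this condition holds on the range of $y$.

The proof in \cite{CM}, the only one we know of, follows the scheme of \cite{ASC}. It first replaces $y$ by a Lusin-type Lipschitz approximation, modified so that none of its affine pieces is flat. These pieces are then run through with velocity $\rho^\pm$. This may speed up the motion, which causes two difficulties. The inverse of the change of time need not be Lipschitz, and is handled with the Banach--Zarecki theorem. The new trajectory may also end before time $1$, and is prolonged by solving the equations $z'=\rho^+(z)$ and $z'=\rho^-(z)$ alternately. Convergence then follows from two lemmas of integration theory and the estimate of six terms.

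In this paper we dispense with all these steps. We work on $y$ itself, and impose the velocity $\rho^\pm(y)$ only where $|y'|$ exceeds a large threshold $h$. The motion is then never sped up, so both difficulties disappear. Moreover, the velocity at a given point of the original trajectory is unchanged once $h$ is large. Hence, in the original time variable, the limit of the energies follows from dominated convergence. The same computation, with $|v-g(t)|^p$ in place of $L(y,v)$ and $g$ continuous, gives the convergence in norm.

The ingredients of the construction have precedents. Reparametrizing $y$ itself is the method of Cellina, Ferriero and Marchini \cite{CFM} for Lagrangians convex in the velocity. Mariconda \cite{M2} used it under radial convexity and obtained convergence in $W^{1,p}$ as well. The argument closest to ours is the elementary version of this method given by Cerf and Mariconda in \cite[\S5]{CM2}, for two end points and $C^1$ Lagrangians convex in $v$. There the speed is lowered to $h$ wherever it exceeds $h$, and convexity controls the cost. This does not work under (R), since $L(\cdot,\pm h)$ may be identically $+\infty$. A new speed independent of $h$, applied to a Lusin-type approximation, appears in \cite{ASC,M1}, together with the device of only slowing down and then stopping at time $1$. The velocities $\rho^\pm$ come from \cite{CM}. What we add is the observation that these choices can be combined, with neither convexity nor a preliminary approximation, and the derivation of all the required properties from the single identity \eqref{eq:change} below.

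Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:ex} a short verification of the example of \cite{CM}. The theorem is proved in Section~\ref{sec:main}, which does not use Section~\ref{sec:ex}.

\section{The problem, the gap and the phenomenon}\label{sec:def}
\subsection{The problem}
Throughout, $I=[0,1]$ and $L:\R\times\R\to[0,+\infty]$ is Borel. The space $W^{1,p}(I)$ consists of the absolutely continuous real functions on $I$ with derivative in $L^p(I)$. We write $\Lip(I)=W^{1,\infty}(I)$, and $\|\cdot\|_p$ for the norm of $L^p(I)$. The problem is
\begin{equation}\tag{P}
\min F(y)=\int_0^1L(y(t),y'(t))\,dt,\qquad y\in W^{1,1}(I),\quad y(0)=0.
\end{equation}

\subsection{The gap and the phenomenon}
We use the notions of \cite[\S2]{CM}.
\begin{definition}[No gap]
Let $p\ge1$, and let $y\in W^{1,p}(I)$ satisfy $y(0)=0$ and $F(y)<+\infty$. Problem (P) has no \emph{Lavrentiev gap} at $y$ if there are functions $y_h$ such that:
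\begin{enumerate}
\item $y_h\in\Lip(I)$ and $y_h(0)=0$;
\item $F(y_h)\to F(y)$ as $h\to+\infty$;
\item $y_h\to y$ in $W^{1,p}(I)$ as $h\to+\infty$.
\end{enumerate}
\end{definition}
\begin{definition}[No phenomenon]
Problem (P) is free of the \emph{Lavrentiev phenomenon} if its infimum is unchanged when $W^{1,1}(I)$ is replaced by $\Lip(I)$.
\end{definition}

\section{Occurrence of the gap for (P)}\label{sec:ex}
Some assumption on $L$ is needed, even when it is real valued. The example of \cite{CM} is
\[
L(y,v)=\Big(v^2-\frac1{4y^2}\Big)^2v^2\quad\text{if }y\ne0,\qquad L(0,v)=1.
\]
\begin{proposition}[{\cite[Proposition 3.1]{CM}}]
For this Lagrangian, $y_*(t)=\sqrt t$ has zero energy, whereas $F(y)\ge1$ for all $y\in\Lip(I)$ with $y(0)=0$.
\end{proposition}
\begin{proof}
We have $F(y_*)=0$ because $y_*'=1/(2y_*)$ on $]0,1]$, and $F(0)=1$. Let $y$ be $K$-Lipschitz, with $y(0)=0$ and $y(b)\ne0$ for some $b$. Let $a$ be the last zero of $y$ before $b$. Almost everywhere on $]a,b]$,
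\[
\frac{|y'|}{4y^2}\le K^3+\sqrt{L(y,y')}\le K^3+1+L(y,y').
\]
Integration over $[t,b]$, for $a<t<b$, gives
\[
\frac14\Big|\frac1{y(t)}-\frac1{y(b)}\Big|\le K^3+1+F(y).
\]
Letting $t\to a$, we find $F(y)=+\infty$.
\end{proof}

\section{Non-occurrence of the gap and of the phenomenon for (P)}\label{sec:main}
\subsection{Non-occurrence of the gap}
We return to a general Borel Lagrangian. The hypothesis of \cite{CM} on a trajectory $y$ is the following.
\begin{CondRy}
There are Lipschitz functions $\rho^-<0<\rho^+$ on $y(I)$ such that both maps $z\mapsto L(z,\rho^\pm(z))$ are bounded on $y(I)$.
\end{CondRy}

\begin{theorem}[\textbf{Non-occurrence of the gap}, {\cite[Theorem 4.1]{CM}}]\label{thm:main}
Let $p\ge1$, and let $y\in W^{1,p}(I)$ satisfy $y(0)=0$, $F(y)<+\infty$ and Condition (R$_y$). Then (P) has no Lavrentiev gap at $y$.
\end{theorem}

\begin{proof}
If $p=+\infty$ we take $y_h=y$, so let $p<+\infty$. Fix a real valued Borel representative of $y'$. As $y(I)$ is compact, there are positive constants $c,C,M$ with
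\begin{equation}\label{eq:hyp}
\forall z\in y(I)\qquad c\le\pm\rho^\pm(z)\le C,\qquad L(z,\rho^\pm(z))\le M.
\end{equation}

\noindent\emph{The change of time.}
For each integer $h\ge C$, define Borel functions on $I$ by
\[
v_h=\begin{cases}
\rho^+(y)&\text{where }y'>h,\\
y'&\text{where }|y'|\le h,\\
\rho^-(y)&\text{where }y'<-h,
\end{cases}
\qquad
m_h=\begin{cases}
1&\text{where }|y'|\le h,\\
y'/v_h&\text{where }|y'|>h.
\end{cases}
\]
Where $|y'|>h$, the function $v_h$ has the sign of $y'$ and $c\le|v_h|\le h$. Therefore, on all of $I$,
\begin{equation}\label{eq:basic}
v_hm_h=y',\qquad |v_h|\le h,\qquad m_h\ge1,
\end{equation}
and we have two integrable bounds that do not depend on $h$:
\begin{equation}\label{eq:dom}
m_h\le1+\frac{|y'|}{c},\qquad L(y,v_h)\,m_h\le L(y,y')+M\,\frac{|y'|}{c}.
\end{equation}
Set $\varphi_h(s)=\int_0^sm_h$ for $s\in I$. Since $m_h\ge1$, the continuous function $\varphi_h$ is strictly increasing and $\varphi_h(1)\ge1$. Its inverse $\psi_h$ is thus defined on the whole of $I$. For each fixed $s\in[0,1[$, dominated convergence gives $\varphi_h(s)\to s<1$, so that
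\begin{equation}\label{eq:eventually}
s<\psi_h(1),\qquad v_h(s)=y'(s),\qquad m_h(s)=1\qquad\text{for all large }h.
\end{equation}
For $t\in I$ and any Borel function $f$ on $I$, bounded or non-negative, we have
\begin{equation}\label{eq:change}
\int_0^tf(\psi_h(\tau))\,d\tau=\int_0^{\psi_h(t)}f(s)\,m_h(s)\,ds.
\end{equation}
Indeed, each side integrates $f$ against a finite Borel measure on $I$, and both measures give the mass $\min\{t,\varphi_h(a)\}$ to every interval $[0,a]\subset I$.

We set $y_h=y\circ\psi_h$ on $I$, and apply \eqref{eq:change} three times.

\medskip\noindent\emph{1. Lipschitz continuity.}
With $f=v_h$, we get
\[
y_h(t)=\int_0^{\psi_h(t)}y'(s)\,ds=\int_0^tv_h(\psi_h(\tau))\,d\tau.
\]
Hence $y_h$ is $h$-Lipschitz, $y_h(0)=0$, and $y_h'=v_h\circ\psi_h$ almost everywhere.

\medskip\noindent\emph{2. Convergence in energy.}
With $f=L(y,v_h)$ and $t=1$, we get
\[
F(y_h)=\int_0^{\psi_h(1)}L(y,v_h)\,m_h\,ds\ \longrightarrow\ \int_0^1L(y,y')\,ds=F(y),
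\]
by \eqref{eq:dom}, \eqref{eq:eventually} and dominated convergence.

\medskip\noindent\emph{3. Convergence in norm.}
Let $g:\R\to\R$ be bounded and continuous. With $f=|v_h-g\circ\varphi_h|^p$ and $t=1$, we get in the same way
\[
\|y_h'-g\|_p^p=\int_0^{\psi_h(1)}|v_h-g\circ\varphi_h|^p\,m_h\,ds\ \longrightarrow\ \|y'-g\|_p^p.
\]
Here $g\circ\varphi_h\to g$ pointwise and, since $|v_h|^pm_h\le|v_hm_h|^p=|y'|^p$, the integrand is dominated by $2^p\big(|y'|^p+(1+|y'|/c)\sup|g|^p\big)$. The triangle inequality now yields
\[
\limsup_{h\to+\infty}\|y_h'-y'\|_p\le2\,\|y'-g\|_p.
\]
The right-hand side can be made arbitrarily small, because continuous functions are dense in $L^p(I)$. Thus $y_h'\to y'$ in $L^p(I)$. As $y_h(0)=y(0)$, it follows that $y_h\to y$ in $W^{1,p}(I)$.
\end{proof}

\begin{remark}
The proof applies to any Borel functions $\rho^\pm$ satisfying \eqref{eq:hyp}. In \cite{CM}, their Lipschitz continuity is removed only under the extra assumption that $L(\cdot,0)$ is bounded on $y(I)$.
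\end{remark}

\begin{remark}
Condition (R$_y$) and the dimension $n=1$ served only to construct $m_h$. Let $L:\R^n\times\R^n\to[0,+\infty]$ be Borel, and let $y\in W^{1,p}(I,\R^n)$ satisfy $y(0)=0$ and $F(y)<+\infty$. Suppose that there are a constant $C>0$ and a Borel function $m:I\to\,]0,+\infty[$ such that
\[
|y'|\le Cm,\qquad\int_0^1\big(1+L(y,y'/m)\big)\,m\,ds<+\infty.
\]
In words, the curve $y$ can be traversed with bounded speed, in finite time and at finite cost. For $h\ge C$, let $m_h=m$ where $|y'|>h$ and $m_h=1$ elsewhere, and let $v_h=y'/m_h$. Then \eqref{eq:basic} holds, and \eqref{eq:dom} holds with the integrable bounds $1+m$ and $L(y,y')+L(y,y'/m)\,m$. With these bounds and $\R^n$-valued $g$, the rest of the proof is unchanged, so there is no gap at $y$. Under (B) one may take $m=\max\{1,|y'|/r\}$, where $r$ corresponds to some $K>\max|y|$. This recovers the result of Alberti and Serra Cassano quoted in the introduction.
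\end{remark}

\subsection{Non-occurrence of the phenomenon}
\begin{corollary}[\textbf{Non-occurrence of the phenomenon}, {\cite[Corollary 4.5]{CM}}]
If the Borel Lagrangian $L:\R\times\R\to[0,+\infty]$ satisfies Condition (R), then (P) is free of the Lavrentiev phenomenon.
\end{corollary}
\begin{proof}
Let $y\in W^{1,1}(I)$ with $y(0)=0$ and $F(y)<+\infty$. The restrictions of $\rho^\pm$ to the compact interval $y(I)$ satisfy (R$_y$). Theorem~\ref{thm:main} with $p=1$ then gives
\[
\inf\{F(z):\,z\in\Lip(I),\ z(0)=0\}\le F(y).
\]
This is also true if $F(y)=+\infty$, so the left-hand side is at most $\inf{\rm(P)}$. The reverse inequality holds because $\Lip(I)\subset W^{1,1}(I)$.
\end{proof}

\end{document}
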